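# DYNAMIC IDENTIFICATION BY ENUMERATION WHEN THE USER'S INTENTION CHANGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic identification by enumeration, the learning type $\mathrm{NUM}^*$, was proposed for wicked problems, but its power was determined for targets that never change. This paper lets the target switch finitely often and unannounced between the recursive functions of a class, at most $s(n)$ times up to time $n$. A class that is learnable under a nonzero budget $s$ remains learnable under every budget $t\le s+O(1)$. In particular, tolerance of one switch implies tolerance of any fixed number. For recursive budgets this is the only law: every set of recursive budgets that contains a nonzero one and obeys the law is exactly the set tolerated by some class outside NUM. Among arbitrary budgets, we characterize those whose tolerance follows from tolerance of one switch. Some are unbounded, but no unbounded one is limit recursive. One additional switch can destroy every bound on how often a generator changes its output. For consistent learning and for learning in the limit, it can destroy learnability itself.

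## KEYWORDS

Inductive inference, dynamic identification by enumeration, wicked problems, total hypotheses, concept drift, lower bounds.

## 1. MOTIVATION

Someone who explores business data may begin with a question about quarterly turnover and end with a question about particular customers. An assistant that models this person is not told when one interest gives way to the next.

Arnold et al. (2017) take such wicked problems as their reason for generating spaces of hypotheses during the interaction. They formalize the method as $\mathrm{NUM}^*$ and prove $\mathrm{NUM}^*=\mathrm{TOTAL}$. Hence it is strictly stronger than conventional identification by enumeration, NUM. In their theorem, however, all observations come from a single member of the class to be learned.

For NUM this restriction is harmless, since an enumerable class stays enumerable when finite variants are added. A dynamic generator is more exposed. It relies on the observations as a guarantee that the programs it generates will terminate. Observations pieced together from several intentions may look like such a guarantee without being one. The present paper determines how far the superiority of the dynamic method extends in this situation.

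## 2. ASPECTS OF EARLIER WORK

Identification by enumeration is due to Gold (1967). TOTAL and its neighbors are compared by Jantke and Beick (1981) and surveyed by Zeugmann and Zilles (2008). The closest earlier result is the equality of Arnold et al. (2017). By that equality, our results on membership in $\mathrm{NUM}^*$ hold for TOTAL as well.

Changing targets are well studied in prediction (Blum and Chalasani, 1992; Herbster and Warmuth, 1998; Hanneke et al., 2015). Within recursion theory, Case et al. (1998) ask how long concepts from concrete classes must persist if prediction is to succeed. These works concern the quality of predictions. We know of no earlier study of how switching affects the ability to generate total hypotheses.

Several of our tools are borrowed. Restarting a learner on windows of time is common in work on drift. Running programs in parallel and taking the first answer is the amalgamation idea used by Freivalds and Wiehagen (1979) and by Case and Smith (1983). The diagonalizations against general learners follow the non-union arguments of Bārzdiņš (1974) and of Blum and Blum (1975). Lemma 1 below is a variant of the argument of Arnold et al., and Lemma 2 is folklore.

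## 3. UNIQUE SELLING PROPOSITION

The contribution consists of answers to four questions.

*Question 1:* If a class tolerates some switching, how much more must it tolerate? Any additive constant (Proposition 1). For recursive budgets, nothing else follows (Propositions 2 and 3).

*Question 2:* Can tolerance of one switch imply tolerance of unboundedly many? Yes, for budgets that grow extremely slowly. Propositions 4 and 5 give an exact criterion and an example.

*Question 3:* Can the additive constant be gained with few changes of the generated enumeration? In general it cannot (Proposition 6).

*Question 4:* Do the stronger learning types CONS, EX and BC share this stability? They do not (Proposition 7).

## 4. MODELING CHANGES OF INTENTION

### 4.1 Notions and Notations

We use standard recursion theory (Rogers, 1967). Here $\varphi$ is an acceptable numbering, $W_d$ is the domain of $\varphi_d$, $K$ is the halting problem, and $\mathcal R$ is the class of total recursive functions. Tuples are coded bijectively by $\langle\cdots\rangle$, with codes at least as large as their entries. We write $f[n]$ for the string $f(0)\cdots f(n-1)$. A *finite variant* of $f$ is a total function that agrees with $f$ almost everywhere.

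An index $q$ is a *space* if $\varphi_q$ and all $\varphi_{\varphi_q(j)}$ are total. The latter functions are its members. A class is in NUM if it is contained in a space. By diagonalization, $\mathcal R\notin\mathrm{NUM}$.

A *generator* for $D\subseteq\mathcal R$ is a partial recursive $\gamma$ such that for every $f\in D$:

- **(I)** each $\gamma(f[n])$ is defined and is a space with a member extending $f[n]$;
- **(II)** the sequence of indices $\gamma(f[n])$ is eventually constant;
- **(III)** the final space contains $f$.

$\mathrm{NUM}^*$ consists of the classes that have a generator. Arnold et al. allow any order of presentation, which gives the same type: apply $\gamma$ to the longest initial segment available, and close the space under finite variants.

A learner succeeds in the sense of EX if its conjectures converge to one correct program, and in the sense of BC if almost all of them are correct. CONS is EX with the demand that each conjecture reproduce the data seen. It is known that $\mathrm{NUM}\subset\mathrm{NUM}^*=\mathrm{TOTAL}\subseteq\mathrm{CONS}\subseteq\mathrm{EX}\subseteq\mathrm{BC}$.

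Now regard $C\subseteq\mathcal R$ as a class of intentions and the argument as time. Let $A=\{a_1<\dots<a_j\}$ be a finite, possibly empty, set of positive integers. A *run over $C$ with switch set $A$* is a function that agrees with some member of $C$ on each of the *pieces*
$$[0,a_1),\ [a_1,a_2),\ \dots,\ [a_j,\infty).$$
The member used on the last piece is the *final intention*. If $x\ge1$ is not in $A$, then a single member of $C$ agrees with the run at both $x-1$ and $x$.

A *budget* is a function $s$ with $s(0)=0$ and $s(n+1)-s(n)\in\{0,1\}$. This normalization reflects that at most one switch can occur per step. The set $A$ is *$s$-legal* if $|A\cap[1,n]|\le s(n)$ for all $n$. Let $C^s$ be the class of runs over $C$ with $s$-legal switch sets. We say that
$$C \text{ \emph{tolerates} } s \quad\text{if}\quad C^s\in\mathrm{NUM}^* .$$
The generator may depend on $s$, but it is never told $A$. It must handle every legal run, so the user may choose the switches in reaction to its outputs.

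A number $k$ also denotes the budget $\min(k,n)$, so $C^0=C$. The budget $\mathrm{id}(n)=n$ permits every finite switch set. We write $t\preceq s$ if $t-s$ is bounded above.

### 4.2 Basic Results

A *listing* is a recursively enumerable (r.e.) set of pairs $(\sigma,p)$ of a string and a program. The program $p$ is *listed on $f$* if it is paired with a prefix of $f$.

**Lemma 1:** $D\in\mathrm{NUM}^*$ if and only if there is a listing such that for every $f\in D$

- (a) every program listed on $f$ is total, and
- (b) some program listed on $f$ computes a finite variant of $f$.

*Proof:* Given a generator $\gamma$, pair $\sigma$ with all programs $\varphi_{\gamma(\sigma)}(j)$.

Conversely, take a listing. We may assume that at step 0 it pairs the empty string with a program for the zero function. Let $h_{p,\tau}$ follow the string $\tau$ and then $\varphi_p$, and fix an effective ordering of type $\omega$ of the pairs $(p,\tau)$. On input $f[n]$, call $p$ available if it is paired with a prefix of $f[n]$ within $n$ steps. Find the first $(p,\tau)$ with $p$ available and $h_{p,\tau}$ extending $f[n]$. Output a space, computed from $p$, of all finite variants of $\varphi_p$.

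The search ends by (a) and because the zero function is available. This gives (I). By (b), there is a first pair with $p$ listed on $f$ and $h_{p,\tau}=f$. Each of the finitely many earlier pairs is either never available or eventually refuted. This gives (II) and (III). □

**Lemma 2:** Let $\gamma$ be a generator for $D$, and let $B$ be an r.e. set of strings on each of which $\gamma$ outputs a space. Then the members of $D$ all of whose prefixes lie in $B$ form a class in NUM.

*Proof:* Enumerate the union of the spaces $\gamma(\sigma)$ for $\sigma\in B$, and use (III). □

Every run is a finite variant of its final intention, so classes in NUM tolerate every budget. Outside NUM, both extremes occur.

**Example 1:** The class $C=\{f\in\mathcal R:\varphi_{f(0)}=f\}$ is in $\mathrm{NUM}^*$: list $f(0)$. Fix $g\in C$. By the recursion theorem, every recursive function agrees on $[1,\infty)$ with a member of $C$. Hence $C^1$ contains all recursive functions that begin with $g(0)$. These do not form a class in NUM, so by Lemma 2, $C$ does not tolerate a single switch.

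**Example 2:** Let $C$ consist of the functions $x\mapsto\langle e,\varphi_e(x)\rangle$ with $\varphi_e$ total. It is not in NUM, because $\mathcal R$ is not. On a run, list this function for every first coordinate $e$ that is observed. By Lemma 1, $C$ tolerates every budget.

### 4.3 Racing Windows

The *race* of finitely many programs runs them in parallel on its input and returns the first result. It is total if one of them is total. If, in addition, each of them either computes a finite variant of $f$ or has finite domain, then the race computes a finite variant of $f$.

Let $C\neq\emptyset$ tolerate a nonzero budget $s$, and fix $g\in C$. For a run $w$ and a *window* $[a,b)$, put
$$w_{a,b}=g(0)\cdots g(a-1)\,w(a)\cdots w(b-1).$$
The window is *credible* for $w$ if $w_{a,b}$ is a prefix of a member of $C^s$. A *frame* is a sequence $b_0<\dots<b_r$ with $r\ge1$ and $s(b_0)\ge1$. Its windows are $[b_{i-1},b_i)$ for $1\le i\le r$.

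**Lemma 3:** In this situation, let $t$ be any budget, and let $F$ be a $\Sigma^0_2$ set of frames such that

- (i) for every $w\in C^t$, every frame in $F$ has a credible window;
- (ii) every $K$-recursive sequence $b_0<b_1<\cdots$ with $s(b_0)\ge1$ has an initial segment in $F$.

Then $C$ tolerates $t$.

*Proof:* Let $\gamma$ be a generator for $C^s$. Let $P(\sigma,j)$ be a program for $x\mapsto\varphi_{\varphi_{\gamma(\sigma)}(j)}(x)$. It can be written down without evaluating $\gamma(\sigma)$.

Write "$\beta\notin F$" as $\forall x\exists y\,Q(\beta,x,y)$ with $Q$ decidable. Let the program $z_\beta$ halt on $x$ once it has found witnesses for all $x'\le x$. It is total if $\beta\notin F$, and it has finite domain if $\beta\in F$.

For every frame $\beta=(b_0,\dots,b_r)$ and all $j_1,\dots,j_r$, pair $w[b_r]$ with the race of
$$z_\beta,\quad P(w_{b_0,b_1},j_1),\ \dots,\ P(w_{b_{r-1},b_r},j_r).$$
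We check the conditions of Lemma 1 for $w\in C^t$.

(a) If $\beta\notin F$, then $z_\beta$ is total. If $\beta\in F$, some window is credible, and its program is total by (I).

(b) Choose $b_0$ beyond all switches of $w$, with $s(b_0)\ge1$. For $a\ge b_0$, let $v_a$ follow $g$ below $a$ and $w$ from $a$ on. Then $v_a$ belongs to $C^s$ and is a finite variant of $w$. Let $m(a)$ be the least $b>a$ such that $\gamma(v_a[b'])=\gamma(v_a[b])$ for all $b'\ge b$. Since $g$ and $w$ are recursive and $\gamma$ is defined on these strings, $m$ is $K$-recursive.

Put $b_{i+1}=m(b_i)$. By (ii), some $\beta=(b_0,\dots,b_r)$ lies in $F$. By (III), there are $j_i$ such that $P(w_{b_{i-1},b_i},j_i)$ computes $v_{b_{i-1}}$. As $z_\beta$ has finite domain, the corresponding race computes a finite variant of $w$. □

## 5. THE TOLERANCE OF DYNAMIC IDENTIFICATION BY ENUMERATION

### 5.1 Main Result

**Proposition 1:** Let $s$ and $t$ be budgets, not necessarily recursive, with $s\neq0$ and $t\preceq s$. Every class that tolerates $s$ tolerates $t$.

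*Proof:* The empty class is trivial. Let $t\le s+c$, and apply Lemma 3 to the set $F$ of all frames with $c+2$ windows. This set is decidable and satisfies (ii).

For (i), let $w$ have the $t$-legal switch set $A$, and put $N(n)=|A\cap[1,n]|$. For a window $[a,b)$ of a frame, $w_{a,b}$ is a prefix of a run with switch set $\{a\}\cup(A\cap(a,b))$. If the window is not credible, this set is not $s$-legal. Then some $n\in[a,b)$ satisfies
$$N(n)-N(a)\ \ge\ s(n)\ \ge\ 1 .$$
This has two consequences:
$$N(b)\ge N(a)+1\qquad\text{and}\qquad N(a)\le t(n)-s(n)\le c .$$
Suppose that no window of $(b_0,\dots,b_{c+2})$ is credible. The first consequence, applied to the first $c+1$ windows, gives $N(b_{c+1})\ge c+1$. The second, applied to the last window, gives $N(b_{c+1})\le c$. This is a contradiction. □

Thus one switch is as hard as any fixed number of switches. Example 1 shows that $s\ne0$ is needed.

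Call the set of recursive budgets that $C$ tolerates the *spectrum* of $C$. The next result shows that spectra obey no further law.

**Proposition 2:** Let $S$ be a set of recursive budgets that contains a nonzero one. Then $S$ is the spectrum of a class if and only if it is closed downward under $\preceq$ among the recursive budgets. The class can be chosen outside NUM.

*Proof:* Necessity follows from Proposition 1. (If $t\preceq0$, then also $t\preceq s$ for a nonzero $s\in S$.)

For sufficiency, let $U$ be the set of recursive budgets outside $S$. If $U$ is empty, use Example 2. Otherwise, let $C$ consist of all constant functions and all functions
$$h_{d,e}(x)=\langle d,\ e,\ \varphi_d(x),\ \varphi_e(\varphi_d(x))\rangle\qquad(\varphi_d\in U,\ \varphi_e\in\mathcal R).$$
The function $h_{d,e}$ changes its value exactly where $\varphi_d$ increases.

*$C$ tolerates every $s\in S$.* Say that $w$ has a $(d,e)$-step at $x$ if $w(x)\ne w(x-1)$ and the first two coordinates of $w(x)$ are $d,e$. List all constant functions. List the program for $h_{d,e}$ as soon as, for some $n$, there are more than $s(n)$ such steps in $[1,n]$.

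If this happens on $w\in C^s$, one of the steps is not at a switch. So a member of $C$ has a $(d,e)$-step. That member can only be $h_{d,e}$, which is therefore total. This gives (a).

For (b), a constant final intention is listed anyway. Suppose that $w$ follows $h_{d,e}$ from $a$ on, and put $t=\varphi_d$. Then $w$ has $t(n)-t(a)$ such steps in $(a,n]$. Since $t\notin S$, the difference $t-s$ is unbounded above. So this number exceeds $s(n)$ for some $n$, and $h_{d,e}$ is listed.

*$C$ tolerates no $t\in U$.* Let $t=\varphi_d$. Let $B$ be the decidable set of strings that change their value only where $t$ increases. Each of them is a prefix of a run of constants with a $t$-legal switch set. All prefixes of all $h_{d,e}$ lie in $B$. If $C^t$ had a generator, Lemma 2 would therefore put $\{h_{d,e}:\varphi_e\in\mathcal R\}$ into NUM.

The budget $t$ is unbounded, so for each $i$ we can compute an $x_i$ with $t(x_i)=i$. The last coordinate of $h_{d,e}(x_i)$ is $\varphi_e(i)$. We would obtain $\mathcal R\in\mathrm{NUM}$, which is false.

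Finally, $C\notin\mathrm{NUM}$, because it fails to tolerate some budget. □

For a single pair of budgets, two possible observations suffice, and the failure extends to all BC-learners.

**Proposition 3:** Let $s,t$ be recursive budgets with $t\not\preceq s$. There is a class $C$ of $\{0,1\}$-valued functions with $C^s\in\mathrm{NUM}^*$ and $C^t\notin\mathrm{BC}$.

*Proof:* Let $T=\{x\ge1:t(x)>t(x-1)\}$. Every finite subset of $T$ is $t$-legal. Compute $0=n_0<n_1<\cdots$ with $t(n_{i+1})-t(n_i)>s(n_{i+1})$. The *era* $E_i=T\cap(n_i,n_{i+1}]$ is then contained in no $s$-legal set. The eras $E_{\langle e,j\rangle}$, $j\in\mathbb N$, *belong to* $e$.

For each $e$, build a function $h_e$ in stages, starting from the string $0$. Let $\sigma$ be the current string and $v$ its last value. Search for an $x\ge|\sigma|$ in an era of $e$ such that $\varphi_e(\sigma v^{x-|\sigma|})$ is a program that outputs $v$ on $x$. If one is found, extend $\sigma$ to $\sigma v^{x-|\sigma|}(1-v)$. Keep the new value until a later era of $e$, and change the value at exactly the points of that era. This ends the stage.

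Let $C$ consist of $0^\infty$, $1^\infty$ and all total $h_e$. Note that $h_e$ changes its value only in eras of $e$.

If a search never ends, the learner $\varphi_e$ fails infinitely often on $\sigma v^\infty\in C^t$. Otherwise, it fails infinitely often on $h_e\in C$. Hence $C^t\notin\mathrm{BC}$.

For $C^s$, list both constants, and list $h_e$ when the run has changed its value at every point of an era of $e$. One of these points is not a switch. So a member of $C$ changes its value there, and it must be $h_e$. This gives (a). A total $h_e$ changes its value at every point of infinitely many of its eras, which gives (b). □

### 5.2 Beyond Recursive Budgets

Call a budget *free* if it is tolerated by every class that tolerates one switch. By Propositions 1 and 3, a recursive budget is free exactly if it is bounded. In general the answer is different.

**Proposition 4:** A budget $t$ is free if and only if there is a $\Sigma^0_2$ family $G$ of finite sets of positive integers such that

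- no member of $G$ is $t$-legal, and
- every infinite $K$-recursive set of positive integers has an initial segment in $G$.

*Proof:* Suppose that $G$ exists. Apply Lemma 3 with $s=1$ to the set $F$ of frames $(b_0,\dots,b_r)$ with $\{b_1,\dots,b_r\}\in G$. Condition (ii) is immediate. For (i), a window $[a,b)$ with no switch in $(a,b)$ is credible. If a $t$-legal switch set met every $(b_{i-1},b_i)$, then $\{b_1,\dots,b_r\}$ would be $t$-legal too, which it is not.

For the converse, we construct one class that tolerates one switch, and we extract $G$ from a generator for its $t$-legal runs.

Call $d$ *tame* if for each $a$ there are only finitely many $b$ with $\langle a,b\rangle\in W_d$. A value $1+\langle d,e,y\rangle$ has the *label* $(d,e)$. Let $C$ contain

- the functions $f_{d,e}(x)=1+\langle d,e,\varphi_e(x)\rangle$ with $d$ tame and $\varphi_e$ total;
- the *decoys*: for all $d,e$ and all $a<b$ with $\langle a,b\rangle\in W_d$, every function that has label $(d,e)$ throughout $[a,b)$ and is zero elsewhere.

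*$C$ tolerates one switch.* Let the program $y_{d,a,b}$ ignore its input and halt once it finds $\langle a',b'\rangle\in W_d$ with $a'\le a$ and $b'\ge b$. List the zero function. Whenever $a<b<c$ and the run has label $(d,e)$ throughout $[a,c)$, list the race of the program for $f_{d,e}$ with $y_{d,a,b}$ and $y_{d,b,c}$.

One of the windows $[a,b)$ and $[b,c)$ lies within a single piece. If that piece comes from $f_{d,e}$, then $f_{d,e}$ is total. If it comes from a decoy, the window's $y$-program is total. This gives (a).

A final decoy is a finite variant of zero. If the final intention is $f_{d,e}$, take $a$ in the last piece. By tameness, there are $c>b>a$ for which both $y$-programs diverge everywhere. The race then computes $f_{d,e}$. This gives (b).

*Extracting $G$.* Let $t$ be free, and let $\gamma$ be a generator for $C^t$. For a finite set $A$, let $Q_A$ be the set of prefixes of runs over the decoys with switch set $A$. It is r.e. uniformly in $A$. Put
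$$G=\{A:\ \text{for some }\sigma\in Q_A,\ \gamma(\sigma)\text{ is undefined or not a space}\}.$$
Being a space is a $\Pi^0_2$ property, so $G$ is $\Sigma^0_2$. By (I), $G$ has no $t$-legal member.

Suppose that an infinite $K$-recursive set $\{a_1<a_2<\cdots\}$ has no initial segment in $G$, and put $a_0=0$. By the limit lemma, the least $a_i$ above $a$ is the limit of a recursive approximation $p(a,j)$. Choose $d$ with $W_d=\{\langle a,p(a,j)\rangle:a,j\in\mathbb N\}$. Then $d$ is tame, and $\langle a_i,a_{i+1}\rangle\in W_d$ for all $i$.

Let $B$ be the decidable set of strings that, for some $e$, have label $(d,e)$ throughout. Each such string can be assembled from decoys on the intervals $[a_i,a_{i+1})$. It therefore lies in $Q_A$ for some $A=\{a_1,\dots,a_r\}$, and $\gamma$ outputs a space on it. By Lemma 2, $\{f_{d,e}:\varphi_e\in\mathcal R\}\in\mathrm{NUM}$. This contradicts $\mathcal R\notin\mathrm{NUM}$. □

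**Proposition 5:** No unbounded $K$-recursive budget is free. There is an unbounded free budget that is recursive in the jump $K'$.

*Proof:* For an unbounded $K$-recursive $t$, the points at which $t$ increases form an infinite $K$-recursive set whose initial segments are all $t$-legal. So no family $G$ exists.

Using $K'$, compute $1\le c_1<c_2<\cdots$ such that $c_i>\varphi^K_j(i)$ whenever $j\le i$ and this value is defined. Put $t(n)=|\{i:c_i\le n\}|$. Let $G$ contain the nonempty sets $\{a_1<\dots<a_r\}$ with $a_r=\varphi_j^K(r)$ for some $j\le r$. This family is r.e. in $K$, hence $\Sigma^0_2$.

A $t$-legal set satisfies $a_r\ge c_r$, so it is not in $G$. If $\varphi_j^K$ enumerates an infinite set in increasing order, its initial segment of length $j+1$ is in $G$. Proposition 4 applies. □

## 6. THE PRICE OF ONE MORE SWITCH

Throughout this section we assume:

> (∗) $s$ and $t$ are recursive budgets, $t(n)>s(n)$ for infinitely many $n$, and $n-s(n)$ is unbounded.

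The main case is $s=k$ and $t=k+1$.

### 6.1 A Common Construction

Since $n-s(n)$ is nondecreasing, it tends to infinity. So we can compute an infinite increasing sequence of disjoint *test intervals* $[l,r]$ with $l=r-s(r)\ge1$ and $t(r)>s(r)$. A test interval has $s(r)+1$ elements, so no $s$-legal set contains it. It is itself $t$-legal, because for $l\le n\le r$
$$n-l+1\ \le\ t(r)-(r-n)\ \le\ t(n).$$

Write $[e,x,y]=1+\langle e,x,y\rangle$, and call $(e,x)$ the *tag* of this value. Zero has no tag. An *end tag* is one in which $x$ is the right end of a test interval. A function $w$ has a *mark of $e$ at $x$* if $w(x)$ has tag $(e,x)$ and $w(x-1)$ does not. It *shows $e$* on a test interval if it has a mark of $e$ at every point of the interval.

For each $e$, build strings $\sigma_0,\sigma_1,\dots$, starting from the one-symbol string $\sigma_0=0$. Stage $m$ proceeds as follows.

1. The stage *uses* the first test interval $[l,r]$ with $l\ge|\sigma_m|$. Pad $\sigma_m$ with zeros to length $l$, and append $[e,x,0]$ for $l\le x<r$. Call the result $\rho$.
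2. The *probe* $\pi$ is $\rho$ followed by $u_{e,r}(r),u_{e,r}(r+1),\dots$. Here $u_{e,r}$ is a partial recursive function all of whose values have tag $(e,r)$.
3. Search for $b>r$ such that $\pi[b]$ is defined and passes a semi-decidable test. If one is found, the stage is *completed*, and $\sigma_{m+1}=\pi[b]\,0$.

The function $u_{e,r}$ and the test are specified in each application. The class $C$ contains

- (1) $\sigma_m0^\infty$, for every $e$ and every $\sigma_m$ that is defined;
- (2) the constant functions $[e,x,0]$ for which $(e,x)$ is not an end tag;
- (3) every total $u_{e,r}$ whose stage is begun but never completed.

The construction has two properties.

**(F1)** *If a stage is begun but never completed and its $u_{e,r}$ is total, then its probe is in $C^t$.* Take $[l,r]$ as the switch set. The probe follows a function of kind (1), then constants of kind (2), then $u_{e,r}$.

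**(F2)** *If $w\in C^s$ shows $e$ on a test interval, then a completed stage of $e$ uses that interval.* Some point $x$ of the interval is not a switch, so a member of $C$ has a mark of $e$ at $x$. Functions of kinds (2) and (3) have a constant tag and hence no marks. In a function of kind (1), the tag $(e,x)$ can only come from a completed stage of $e$ whose interval contains $x$.

### 6.2 Changes of the Generated Enumeration

Requirement (II) makes the number of changes of the output index finite on each run. The next result shows that preparing for one more switch can make this number unbounded, even for users who never switch.

**Proposition 6:** Under (∗), there is a class $C$ with the following properties.

1. $C$ tolerates every budget.
2. Some generator for $C^s$ changes its output at most $j+1$ times on every run with an $s$-legal switch set of size $j$.
3. For every generator for $C^t$ and every $m$, there is an eventually zero member of $C$ on which the generator changes its output at least $m$ times.

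*Proof:* In stage $m$, let $q=\varphi_e(\sigma_m)$ and
$$u_{e,r}(x)=\big[e,\ r,\ \max_{j\le x}\varphi_{\varphi_q(j)}(x)\big].$$
This is undefined if any computation involved diverges. The string $\pi[b]$ passes the test if $\varphi_e(\pi[b])$ is defined and differs from $q$.

*Property 3.* Let $\varphi_e$ be a generator for $C^t$, and suppose that $\sigma_m$ is defined. Since $\sigma_m0^\infty\in C$, the index $q$ is a space, and $u_{e,r}$ is total. If the stage were never completed, (F1) would give $\pi\in C^t$, and $q$ would be the final space on $\pi$. But $\pi(x)>\varphi_{\varphi_q(j)}(x)$ for $x\ge\max(j,r)$, contrary to (III). So every stage is completed, and $\varphi_e$ changes its output at least $m$ times on $\sigma_m0^\infty$.

*Property 1.* For an end tag $(e,r)$, let $u'_{e,r}$ race $u_{e,r}$ against a program that halts once the corresponding stage is completed. If the tag occurs in a member of $C$, there are two cases. Either the stage is completed, and $u'_{e,r}$ is total. Or $u_{e,r}$ is of kind (3), and $u'_{e,r}=u_{e,r}$.

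Let the generator keep the finite set $X$ of end tags seen so far. It outputs a space, computed from $X$, of all finite variants of constants and of the $u'_{e,r}$ with $(e,r)\in X$. Every run has only finitely many tags, and its final intention is eventually constant or of kind (3). Hence this is a generator for $C^{\mathrm{id}}$.

*Property 2.* Modify this generator. An end tag $(e,r)$ is considered only at its first occurrence. It is added to $X$ unless the data so far show $e$ on the interval ending at $r$. By (F2), on a run in $C^s$ this exception never applies to the tag of a function of kind (3). So (I)–(III) still hold on $C^s$.

It remains to see that each piece causes at most one addition. Pieces from functions of kinds (2) and (3) have a single tag. Suppose that a piece from a function of kind (1) contains end tags $(e,r)$ and $(e,r')$ with $r<r'$. Then it contains all of $[l'-1,r']$, where $[l',r']$ is the test interval ending at $r'$. Within the piece, $(e,r')$ first occurs at position $r'$, and there the exception applies. Thus only the earliest end tag of the piece can be added. □

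### 6.3 Stronger Learning Types

**Proposition 7:** Under (∗), there is a class $C$ with $C^s\in\mathrm{CONS}$ and $C^t\notin\mathrm{BC}$.

*Proof:* Let $u_{e,r}$ be the constant $[e,r,0]$. The string $\pi[b]$ passes the test if $\varphi_e(\pi[b])$ is a program that outputs $[e,r,0]$ on $b$.

Let $h_e$ be the partial recursive union of the strings $\rho\,[e,r,0]$ over all stages of $e$ that are begun. It is total exactly if all stages are completed. Add the total $h_e$ to $C$. Both (F1) and (F2) remain valid, since the tags of a total $h_e$ come from completed stages.

If a stage of $e$ is never completed, the learner $\varphi_e$ fails on almost all prefixes of its probe, which is in $C^t$. Otherwise, it makes a wrong conjecture on $h_e\in C$ in every stage. Hence $C^t\notin\mathrm{BC}$.

A learner for $w\in C^s$ starts in default mode and works as follows.

- In *default mode*, it conjectures a canonical program for the eventually constant function that follows the data and then repeats their last value.
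- If it is in default mode and the new datum $w(r)$ completes a showing of some $e$, it enters *mode $e$*. It conjectures the function that follows $w$ through $r$ and $h_e$ afterwards.
- In mode $e$, it computes $h_e(x)$ for each new datum $w(x)$. It keeps its conjecture if the two agree, and otherwise it returns to default mode.

These computations always halt. On entry to mode $e$, (F2) says that the stage just shown is completed. So the next stage is begun, and $h_e$ is defined through the right end of its interval $[l',r']$, where $l'-1>r$. If $w$ agrees with $h_e$ that far, then $w$ shows $e$ on $[l',r']$, and the argument repeats. Hence the learner is defined and consistent on $C^s$. Moreover, it can stay in mode $e$ forever only if $w$ shows $e$ infinitely often.

If the final intention is eventually constant, there are only finitely many showings. The learner then ends in default mode and converges to a correct program.

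Otherwise, the final intention is a total $h_e$. On the last piece, no mode $e'\ne e$ is entered or kept forever. Since $w$ shows $e$ infinitely often, the learner is in mode $e$ at some time in that piece. It never leaves this mode again, and its conjecture is correct. □

Table 1 collects the results. An entry says whether learnability under the smaller budget implies learnability under the larger one for every class.

| Learning type | From $0$ to $1$ switch | From $k\ge1$ to $k+1$ | Recursive budgets, unbounded gap |
|---|---|---|---|
| NUM | yes | yes | yes |
| $\mathrm{NUM}^*=\mathrm{TOTAL}$ | no | yes | no |
| CONS, EX, BC | no | no | no |

Table 1. Stability of Learning Types under Changes of Intention

## 7. CONCLUSION

The superiority of dynamic identification by enumeration can survive arbitrarily many changes of intention, and it can be lost at the first one. For recursive budgets, the possibilities in between are now completely described. Once some switching is tolerated, any constant number of further switches is tolerated too, and every spectrum compatible with this rule occurs.

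This stability separates $\mathrm{NUM}^*$ from CONS, EX and BC. It arises because a generator can race the spaces from several windows without knowing which window is credible. It does not preserve bounds on the number of generated enumerations: an assistant prepared for one more switch may have to change its enumeration arbitrarily often for users who never change their intention.
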